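\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{regcond}{Regularity Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Hiding the Noise: Consistency and Minimax Optimality of $1$-NN Under Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $1$-nearest neighbor rule is inconsistent on noisy \textit{iid} data, and \citet{goetz2019} showed that an active learner can drive it to the largest possible risk, even when some queries are forced to be random. We ask how good the same rule can be made. The learner only chooses which pool points to label. Every label it sees enters the training set, and none may be deleted or changed. We give a sampler under which $1$-NN is consistent for every distribution on $\R^d\times\{0,1\}$ with an atomless marginal, provided that vanishing fractions of the pool are labelled and of the queries are forced. Under H\"older and margin conditions we then determine, up to constants, the best rate of $1$-NN as a function of the label budget, the pool size and the schedule of random queries. When random queries are rare enough, this is the minimax rate over all active learners and all classifiers, with no logarithmic loss. We find the exact polynomial schedule beyond which they slow it down.
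\end{abstract}

\section{INTRODUCTION}

A weighted averaging estimator deals with label noise by spreading its weight over many points. The $1$-NN rule puts all of its weight on one point, and under \textit{iid} sampling its limiting risk can be nearly twice the Bayes risk \citep{cover1967}. Active learning can make matters much worse. \citet{goetz2019} construct a sampler on $[0,1]$ which encloses the correct labels between incorrect ones, so that $1$-NN converges to the opposite of the Bayes classifier. Their example shows how much control the sampler has over this estimator. Can the sampler use that control to do the averaging which the estimator does not?

Swapping the two labels in their algorithm answers this for their particular distribution, where the Bayes label is known and the points are ordered. In general the learner must look at many noisy labels to find out which one is right. All of these stay in the training set, as do the labels it draws while trying to cover them up. Moreover a finite pool only allows a wrong label to be hidden up to the spacing of the pool.

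We show that none of this prevents $1$-NN from being consistent, or even optimal. The paper proceeds as follows:
\begin{enumerate}
\item We give a sampler which makes $1$-NN consistent for every atomless marginal on $\R^d$ and every measurable regression function (Theorem \ref{thm:universal}). It works under the same conditions on the pool and the random queries as the counterexample above.
\item We show that each retained noisy label has an unavoidable price, so that the condition on the pool is necessary (Proposition \ref{prop:price}).
\item We find the minimax rate of $1$-NN under smoothness and margin conditions (Theorem \ref{thm:rates}).
\item We determine which polynomial schedules of random queries allow $1$-NN to match the best possible classifier (Corollary \ref{cor:schedule}).
\end{enumerate}

\section{SETTING AND BACKGROUND}

We use the pool setting and the augmented algorithm of \citet{goetz2019}. The pool $(X_j,Y_j)_{j\le m}$ consists of \textit{iid} copies of $(X,Y)\in\R^d\times\{0,1\}$. Write $\mu$ for the law of $X$, $f(x)=\Prob(Y=1\mid X=x)$ and $f^*=\one_{f>1/2}$. A classifier $g$ has risk $R(g)=\Prob(g(X)\ne Y)$. With $R^*=R(f^*)$, its excess risk is
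\[
\Ex(g)=R(g)-R^*=\int|2f-1|\,\one_{g\neq f^*}\,d\mu .
\]
All covariates are visible, and labels are revealed one at a time up to a budget $n\le m$. Step $i$ is \emph{forced} with probability $p_i$, independently of everything else, and then a uniformly random unlabelled point is labelled. Otherwise a base algorithm $A$ chooses the point. Put $s_t=\sum_{i\le t}p_i$. We allow $p_i\equiv0$. The algorithm may be randomized, and it knows $n$, $m$ and $(p_i)$. We describe our algorithms as \emph{requesting} labels. A request for a known label is free, and any other request waits for the next unforced step.

Let $S_t$ be the set of all points labelled in the first $t$ steps, and let $\hat f_S$ be the Euclidean $1$-NN rule trained on $S$, with $\hat f_\emptyset=0$. Our upper bounds hold for any way of breaking distance ties. Balls are closed and Euclidean unless we say otherwise.

The consistent versions of $1$-NN that we know of all alter the training set. Multiedit \citep{devijver1982} and the rule of \citet{kontorovich2015} delete points. The rules of \citet{xue2018} and \citet{hanneke2021} keep a subset and relabel it by local votes, and so does the active learner of \citet{kontorovich2016}. Consistent interpolating rules \citep{devroye1998,belkin2018} keep the data but average over many points. Work on adaptively sampled neighbors \citep{dasgupta2012,goetz2019,bhattacharjee2025} asks when adaptivity preserves the guarantees available under \textit{iid} sampling. We are not aware of an earlier result in which sampling alone makes unmodified $1$-NN consistent for unknown noisy distributions.

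The passive rate in Section \ref{sect:rates} is due to \citet{audibert2007}. The active rate was established up to logarithmic factors, with unlimited access to query points, by \citet{minsker2012} and \citet{locatelli2017}. On our classes we attain it without logarithms, from the smallest possible pool, and with $1$-NN as the classifier. Their algorithms adapt to unknown smoothness, which ours does not.

\section{UNIVERSAL CONSISTENCY}\label{sect:universal}

\subsection{Informal description of proof}

Cut the pool into small cells and label $K$ random points in each. If the labels in a cell are unanimous, freeze it and never return. Cut the rest of the pool into much smaller cells and try again. The labels from a failed attempt are soon outnumbered by the denser labels of the next round. Each attempt succeeds with probability at least $2^{-K}$, so almost everything is eventually frozen. For large $K$, a unanimous label is rarely much worse than the majority label of its cell. Stopping on unanimity and refining otherwise is also the idea of PLAL \citep{urner2013}, where it is used to infer deterministic labels.

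The difficulty is geometric. Most points of a frozen cell must have their nearest label in that cell, however densely its surroundings are labelled later. We need this with a $K$ which does not depend on $\mu$, although $\mu$ may be singular and far from doubling. We therefore work with an arbitrary finite labelled set, and pass to the distribution only at the end.

\subsection{Formal statements}

For a finite set $P\subset\R^d$, write $|U|$ for the number of points of $P$ in $U$. Let $\kappa=9^d$. The following partition is in the spirit of the sphere separators of \citet{miller1997}, and its proof uses the smallest-ball argument found in \citet{harpeled2011}.

\begin{lemma}\label{lem:partition}
For each $\epsilon\in(0,1)$ there is $\theta=\theta(\epsilon,d)>0$ such that, for every finite $P\subset\R^d$ and integer $b\ge2$, there are disjoint Borel sets, called cells, with the following properties.
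\begin{enumerate}[(i)]
\item Each cell $U$ has $b\le|U|\le\kappa b$.
\item All but $\epsilon|U|$ of the points $x\in P\cap U$ are \emph{deep}: some ball centered at $x$ lies in $U$ and holds at least $\theta b$ points of $P$.
\item The cells together hold at least $(|P|-b)/2$ points.
\item In any ball of radius $\rho$, fewer than $b$ points of $P$ belong to cells of diameter greater than $4\rho$.
\end{enumerate}
\end{lemma}

\begin{definition}
Give the points of a cell $U$ arbitrary labels, and let $\nu(U)$ be the size of the smaller class. Draw $K$ points uniformly with replacement from $P\cap U$. A point $x\in P\cap U$ is \emph{secured} if every draw has the same label as $x$, and some ball centered at $x$ lies in $U$ and contains a draw.
\end{definition}

\begin{lemma}\label{lem:unanimity}
There is $K=K(\epsilon,d)$ such that, for every cell and every labelling, the draws are unanimous with probability at least $2^{-K}$, and given unanimity the expected number of unsecured points is at most $\nu(U)+4\epsilon|U|$.
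\end{lemma}

Given $\epsilon$, take this $K$ and set
\[
T=\lceil2^{K+1}\log(1/\epsilon)\rceil,\qquad q=\lceil2\kappa KT/\epsilon\rceil,\qquad b_t=q^{T-t}\lceil4Km/n\rceil\quad(1\le t\le T).
\]
Then $b_1\le C(\epsilon,d)\,m/n$. If $s_n/n\to0$, we can therefore let $\epsilon=\epsilon_n\to0$ so slowly that
\begin{equation}\label{eq:slow}
(1+s_n)\,b_1/m\to0 .
\end{equation}
This choice does not involve the distribution.

\begin{algorithm}[h]
\caption{Unanimity sampling}\label{alg:unanimity}
$P_1=\{X_1,\dots,X_m\}$\;
\For{$t$ from $1$ to $T$}{
Form the cells of Lemma \ref{lem:partition} for $P_t$ and $b_t$\;
In each cell draw $K$ points of $P_t$ uniformly with replacement and request their labels\;
Freeze the unanimous cells, and let $P_{t+1}$ be the points of $P_t$ outside them\;
}
Spend the rest of the budget on the unlabelled points closest to $X_1$\;
\end{algorithm}

\begin{theorem}\label{thm:universal}
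Let $m=m_n$, and suppose $s_n/n\to0$ and $n/m_n\to0$. With Algorithm \ref{alg:unanimity} as the base algorithm, $\E R(\hat f_{S_n})\to R^*$ for every distribution of $(X,Y)$ such that $\mu$ has no atoms.
\end{theorem}

The counterexample of \citet{goetz2019} assumes $p_i\searrow0$ and $n/m_n\to0$, so Theorem \ref{thm:universal} applies in its setting. Our proof uses only the number of forced queries, so their locations in the pool could even be adversarial.

\begin{remark}
Atoms must be excluded when ties are broken uniformly at random. If $\mu$ is a point mass and $f=1/4$, then under every sampler $\hat f_{S_n}$ predicts $1$ with probability $1/4$. Its expected risk is $3/8$, while $R^*=1/4$.
\end{remark}

\section{THE PRICE OF KEEPING EVERY LABEL}\label{sect:price}

A labelled point always decides the prediction on its Voronoi cell in the full pool, and the learner must commit to the point before seeing its label. So additional labels can do harm. From now on we allow the algorithm to stop after any step, and write $\tau\le n$ for the number of steps taken.

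\begin{proposition}\label{prop:price}
Let $\mu$ be uniform on $[0,1]^d$ and $1/4\le f\le3/4$. For every base algorithm:
\begin{enumerate}[(i)]
\item If $f\equiv1/4$, $\tau\equiv n$ and $m$ is large enough in terms of $d$, then $\E\,\Ex(\hat f_{S_n})\ge 4^{-d}(n/m)^2/32$.
\item For every $t\le n$,
\[
\E\,\Ex(\hat f_{S_\tau})\ge\frac{s_t}{8m}\,\Prob(\tau\ge t)\int|2f-1|\,d\mu .
\]
\end{enumerate}
\end{proposition}

By (i), the condition $n/m_n\to0$ in Theorem \ref{thm:universal} is necessary, even for a learner who knows the distribution. By (ii), each forced query costs order $1/m$. We show next that it need not cost more.

\section{MINIMAX RATES}\label{sect:rates}

Fix $0<\beta\le1$ and $\alpha>0$ with $\alpha\beta\le1$ and $\alpha\beta<d$. Fix also $\lambda\ge(4d+1)4^\alpha$.

\begin{regcond}\label{cond}
The marginal $\mu$ is supported on $[0,1]^d$, where it has a density between $1/\lambda$ and $\lambda$. For all $x,x'\in[0,1]^d$ and $u>0$,
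\[
|f(x)-f(x')|\le\lambda\|x-x'\|_\infty^\beta,\qquad \mu(|f-\tfrac12|\le u)\le\lambda u^\alpha .
\]
\end{regcond}

Let $\mathcal P$ be the class of such distributions. The active and passive exponents are
\[
a=\frac{\beta(1+\alpha)}{2\beta+d-\alpha\beta},\qquad a_0=\frac{\beta(1+\alpha)}{2\beta+d}.
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $d,\alpha,\beta,\lambda$ and the sequence $(p_i)$.

\begin{theorem}\label{thm:rates}
Suppose $s_t=o(t/\log t)$. For all $1\le n\le m$,
\[
\inf_A\ \sup_{\mathcal P}\ \E\,\Ex(\hat f_{S_\tau})\ \asymp\ m^{-a_0}+\min_{1\le t\le n}\Big\{t^{-a}+\frac{s_t}{m}\Big\}.
\]
Any algorithm followed by any classifier has worst case expected excess risk $\gtrsim n^{-a}+m^{-a_0}$.
\end{theorem}

Without forced queries, then, being restricted to $1$-NN costs only a constant factor, in labels and in pool size simultaneously. With forced queries there is a threshold.

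\begin{corollary}\label{cor:schedule}
Let $p_i=i^{-\gamma}$ with $0<\gamma\le1$. Then $1$-NN can attain the rate $n^{-a}+m^{-a_0}$ for all $n\le m$ if and only if $\gamma\ge\beta/(2\beta+d-\alpha\beta)$.
\end{corollary}

\subsection{Shields}

Waiting for unanimity is too expensive for Theorem \ref{thm:rates}. Instead we take our votes in tight clusters, and afterwards enclose each cluster in labels of our choice. This is a $d$-dimensional form of the way \citet{goetz2019} close off an interval.

\begin{definition}
Let $\omega=d+2$. A \emph{shield} has a center $z\in[0,1]^d$, a scale $u\le1$, a length $J$ and a target $y\in\{0,1\}$. To form the \emph{sites} of round $j$, take the points $z+\omega ju\sigma$ for $\sigma\in\{-1,1\}^d$, omit those with no coordinate in $[0,1]$, and clip each coordinate of the others to $[0,1]$. The \emph{box} of a site $c$ is $\{x\in[0,1]^d:\|x-c\|_\infty\le u\}$. Round $j$ requests the pool point of smallest index in each nonempty box. It \emph{succeeds} if no box is empty and all these labels equal $y$. Rounds $1,2,\dots,J$ are run in order until one succeeds.
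\end{definition}

Whether a round would succeed is determined by the labelled pool, whether or not it is run. Let $C_*=3d\omega^2$.

\begin{lemma}\label{lem:hide}
Suppose round $j$ succeeds. Let $v,x\in[0,1]^d$ satisfy $\|v-z\|_\infty\le(\omega(j-1)+1)u$ and $\|x-z\|_\infty>C_*j^2u$. Then some point of round $j$ is strictly closer to $x$ than $v$ is.
\end{lemma}

\begin{lemma}\label{lem:success}
There is $c_1=c_1(d,\lambda)\in(0,1/4]$ with the following property under Regularity Condition \ref{cond}. Let $m\ge2^{d+1}$ and $u^d\ge1/m$. Suppose $\Prob(Y=y\mid X=x)\ge1/2$ throughout the boxes of the first $j$ rounds. Then these rounds all fail with probability at most $e^{-c_1j}$. The same holds conditionally on $X_i=z$, for any fixed index $i$.
\end{lemma}

\subsection{The algorithm}

We first estimate $f^*$ by dyadic refinement, as in \citet{locatelli2017}. Confidence levels are relaxed at the finer levels to avoid logarithms, an idea used for bandits with covariates by \citet{perchet2013}.

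Put $\Gamma=\lambda+1+6\lambda\sqrt d$ and $C_0=\lceil2(d+5)/c_1\rceil$, and let $C_1$ be a large constant. Let $L$ be the largest integer with
\begin{equation}\label{eq:L}
C_12^{L(2\beta+d-\alpha\beta)}\le n,\qquad C_12^{L(2\beta+d)}\le m .
\end{equation}
For $0\le l\le L$ set
\[
\Delta_l=2^{-l\beta},\qquad J_l=C_0(L-l+1),\qquad n_l=\lceil J_l\Delta_l^{-2}\rceil,\qquad u_l=(2\lambda n_l/m)^{1/d}.
\]
A dyadic cube $Q$ of level $l$ has side $2^{-l}$ and center $z_Q$. Its \emph{core} is the concentric cube of side $u_l$. The core is \emph{short} if it holds fewer than $n_l$ pool points. Otherwise the \emph{test} of $Q$ requests the first $n_l$ of them by index and computes their mean label $\bar Y_Q$. The test is \emph{decisive} if the core is not short and $|\bar Y_Q-\frac12|>\Gamma\Delta_l$. Its verdict is then $\one_{\bar Y_Q>1/2}$.

\begin{algorithm}[h]
\caption{Test and shield (cut off after $n$ steps)}\label{alg:shield}
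\textbf{Phase 1.} Test $[0,1]^d$. Whenever a test of level $l<L$ is not decisive, test the $2^d$ children. Let $g$ equal the verdict on each decisive leaf, and $0$ on the other leaves\;
\textbf{Phase 2.} For each tested cube $Q$, of level $l$, run the shield with center $z_Q$, scale $u_l$, length $J_l$ and target $g(z_Q)$\;
\textbf{Phase 3.} For each forced query $z$, including those made during this phase, run the shield with center $z$, scale $m^{-1/d}$, length $J_0$ and target $g(z)$. Stop when none is waiting\;
\end{algorithm}

A shielded cluster of level $l$ misleads $1$-NN on a volume of order $n_l/m$. It typically sits where $|f-\frac12|\lesssim\Delta_l$, so the large clusters lie where mistakes are cheap. The total damage turns out to be at most of the order of the passive rate for the whole pool, which no learner can beat anyway.

\section{CONCLUSION AND FURTHER DIRECTIONS}

\citet{goetz2019} attribute the failure of nearest neighbors to the fact that the weight of a point can be changed after its label is seen. We have shown that this property is also enough to replace averaging altogether. Forced random queries, which protect histograms from a bad sampler, become a cost for $1$-NN under a good one, and Theorem \ref{thm:rates} measures that cost up to constants.

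Our constants grow very quickly with $d$, and we do not claim that either algorithm is practical. We have not treated $\beta>1$ or the case $\alpha\beta=d=1$. Adaptation to unknown smoothness is also open, and it is unusual here because labels spent on a wrong guess cannot be thrown away. Finally, Lemma \ref{lem:partition} relies on finite dimension. It would be interesting to know in which metric spaces some sampler makes $1$-NN consistent.

\begin{thebibliography}{99}\small
\bibitem[Audibert and Tsybakov(2007)]{audibert2007} Audibert, J.-Y. and Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35.
\bibitem[Belkin et al.(2018)]{belkin2018} Belkin, M., Hsu, D., and Mitra, P. (2018). Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. \emph{NeurIPS}.
\bibitem[Bhattacharjee et al.(2025)]{bhattacharjee2025} Bhattacharjee, R., So, G., and Dasgupta, S. (2025). Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. \emph{NeurIPS}.
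\bibitem[Cover and Hart(1967)]{cover1967} Cover, T. and Hart, P. (1967). Nearest neighbor pattern classification. \emph{IEEE Transactions on Information Theory}, 13.
\bibitem[Dasgupta(2012)]{dasgupta2012} Dasgupta, S. (2012). Consistency of nearest neighbor classification under selective sampling. \emph{COLT}.
\bibitem[Devijver and Kittler(1982)]{devijver1982} Devijver, P. and Kittler, J. (1982). \emph{Pattern Recognition: A Statistical Approach}. Prentice Hall.
\bibitem[Devroye et al.(1998)]{devroye1998} Devroye, L., Gy\"orfi, L., and Krzy\.zak, A. (1998). The Hilbert kernel regression estimate. \emph{Journal of Multivariate Analysis}, 65.
\bibitem[Goetz and Tewari(2019)]{goetz2019} Goetz, J. and Tewari, A. (2019). Not all are made equal: Consistency of weighted averaging estimators under active learning. arXiv:1910.05321.
\bibitem[Hanneke et al.(2021)]{hanneke2021} Hanneke, S., Kontorovich, A., Sabato, S., and Weiss, R. (2021). Universal Bayes consistency in metric spaces. \emph{Annals of Statistics}, 49.
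\bibitem[Har-Peled(2011)]{harpeled2011} Har-Peled, S. (2011). A simple proof of the existence of a planar separator. arXiv preprint.
\bibitem[Joag-Dev and Proschan(1983)]{joagdev1983} Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Annals of Statistics}, 11.
\bibitem[Kontorovich et al.(2016)]{kontorovich2016} Kontorovich, A., Sabato, S., and Urner, R. (2016). Active nearest-neighbor learning in metric spaces. \emph{NeurIPS}.
\bibitem[Kontorovich and Weiss(2015)]{kontorovich2015} Kontorovich, A. and Weiss, R. (2015). A Bayes consistent 1-NN classifier. \emph{AISTATS}.
\bibitem[Littlestone and Warmuth(1986)]{littlestone1986} Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Manuscript.
\bibitem[Locatelli et al.(2017)]{locatelli2017} Locatelli, A., Carpentier, A., and Kpotufe, S. (2017). Adaptivity to noise parameters in nonparametric active learning. \emph{COLT}.
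\bibitem[Mattila(1995)]{mattila1995} Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
\bibitem[Miller et al.(1997)]{miller1997} Miller, G., Teng, S.-H., Thurston, W., and Vavasis, S. (1997). Separators for sphere-packings and nearest neighbor graphs. \emph{Journal of the ACM}, 44.
\bibitem[Minsker(2012)]{minsker2012} Minsker, S. (2012). Plug-in approach to active learning. \emph{Journal of Machine Learning Research}, 13.
\bibitem[Perchet and Rigollet(2013)]{perchet2013} Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. \emph{Annals of Statistics}, 41.
\bibitem[Urner et al.(2013)]{urner2013} Urner, R., Wulff, S., and Ben-David, S. (2013). PLAL: Cluster-based active learning. \emph{COLT}.
\bibitem[Xue and Kpotufe(2018)]{xue2018} Xue, L. and Kpotufe, S. (2018). Achieving the time of 1-NN, but the accuracy of $k$-NN. \emph{AISTATS}.
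\end{thebibliography}

\section{Appendix A: PROOFS FOR UNIVERSAL CONSISTENCY}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
Let $H=\lceil4\kappa/\epsilon\rceil$ and $R_1=P$. As long as $R_i$ has at least $b$ points, let $B(z_i,\rho_i)$ be a smallest ball holding at least $b$ of them. Note that $\rho_i>0$. The ball $B(z_i,2\rho_i)$ is covered by $\kappa$ balls of radius $\rho_i/2$, so it holds at most $\kappa b$ points of $R_i$. Cut $(\rho_i,2\rho_i]$ into $H$ equal intervals. One of the corresponding shells about $z_i$ holds at most $\kappa b/H$ points of $R_i$. Call it the $i$th shell, let $r_i$ be its middle radius, and put
\[
B_i=B(z_i,r_i),\qquad U_i=B_i\setminus\bigcup_{j<i}B_j,\qquad R_{i+1}=R_i\setminus B_i .
\]
The sets $U_i$ satisfy (i) and miss fewer than $b$ points. For (iv), let $i$ be the first index with $\rho_i>\rho$, if there is one. All earlier sets have diameter at most $4\rho$, and a ball of radius $\rho$ holds fewer than $b$ points of $R_i$.

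Let $\delta_i(x)=\big|\|x-z_i\|-r_i\big|$ be the distance from $x$ to $\partial B_i$. We claim that the complement of the $i$th shell splits into at most $H'=H'(H,d)$ pieces such that
\begin{equation}\label{eq:pieces}
x,y\text{ in one piece and }\|y-z_i\|\le\|x-z_i\|\quad\Longrightarrow\quad\|x-y\|<\delta_i(x).
\end{equation}
Off the shell we have $\delta_i\ge\rho_i/(2H)$, so inside $B(z_i,2r_i)$ it suffices to use pieces of smaller diameter than this. Outside $B(z_i,2r_i)$, use cones with apex $z_i$ in which any two unit directions are within distance $1/2$. For $x,y$ as in \eqref{eq:pieces} in such a cone,
\[
\|x-y\|\le\|x-z_i\|-\|y-z_i\|+\tfrac12\|y-z_i\|<\|x-z_i\|-r_i .
\]
This proves the claim.

Put $\theta=\epsilon/(4H')$. For each $i$, mark the points of $R_i$ in the $i$th shell. Also rank the points of $R_i$ in each piece by increasing distance from $z_i$, and mark those of rank less than $\theta b$. Index $i$ marks at most $(\kappa/H+H'\theta)b\le\epsilon|U_i|/2$ points.

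Suppose $x\in P\cap U_j$ is never marked, and let $i\le j$ minimize $\delta_i(x)$. Since $x\in R_i$, \eqref{eq:pieces} gives at least $\theta b$ points of $P$ in the open ball of radius $\delta_i(x)$ about $x$. This ball meets none of $\partial B_1,\dots,\partial B_j$, so it lies in $U_j$. A slightly smaller closed ball shows that $x$ is deep.

Thus at most $\frac\epsilon2\sum_i|U_i|$ points of the sets $U_i$ are not deep. The sets which violate (ii) therefore hold at most half of $\sum_i|U_i|$. Discarding them leaves cells satisfying (i)--(iv).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unanimity}]
Let $\eta=\nu(U)/|U|\le1/2$. Unanimity has probability at least $(1-\eta)^K\ge2^{-K}$. Given unanimity, the common label is that of the smaller class with probability at most $(2\eta)^K$. So the expected number of points which disagree with the common label is at most
\[
\nu(U)+(1-2\eta)(2\eta)^K|U|\le\nu(U)+|U|/K .
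\]

Now condition on the common label, and let $G$ be the set of points of $P\cap U$ which carry it. The draws are then \textit{iid} uniform on $G$. At most $\epsilon|U|$ points of $G$ are not deep. For each deep $x\in G$, fix a ball $N_x$ as in Lemma \ref{lem:partition}(ii).

We use the Besicovitch covering theorem \citep[Theorem 2.7]{mattila1995}: any finite family of balls in $\R^d$ has a subfamily which covers all the centers and covers no point more than $\gamma_d$ times, where $\gamma_d$ depends only on $d$. Let $\zeta=\epsilon/\gamma_d$, and call $x$ \emph{thin} if $|N_x\cap G|<\zeta|N_x|$. Summing over such a subfamily of the balls of thin points, the number of thin points is at most
\[
\sum|N_x\cap G|\le\zeta\sum|N_x|\le\zeta\gamma_d|U|=\epsilon|U| .
\]
If $x$ is deep and not thin, each draw lands in $N_x$ with probability at least $\zeta\theta/\kappa$. So $x$ is unsecured with probability at most $e^{-K\zeta\theta/\kappa}$. Take $K\ge1/\epsilon$ large enough that this is at most $\epsilon$, and add the four contributions.
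\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Let $\ell_S(x,y)=1$ if some nearest point of $S$ to $x$ has a label other than $y$, and let $\ell_S(x,y)=0$ otherwise. This bounds the loss of $\hat f_S$ for every tie-breaking rule.

We first reduce to the pool by the compression argument of \citet{littlestone1986}. If $S$ is given by a fixed set of $n$ indices, the other $m-n$ pool points are independent of it. By Hoeffding's inequality, the population mean of $\ell_S$ exceeds its mean over those points by more than $u$ with probability at most $e^{-2(m-n)u^2}$. There are $\binom mn=e^{o(m)}$ index sets. So it suffices to prove
\begin{equation}\label{eq:pool}
\limsup_n\ \frac1m\,\E\sum_{j\le m}\ell_{S_n}(X_j,Y_j)\le R^* .
\end{equation}

Fix $\delta>0$. Choose a Lipschitz $\varphi:\R^d\to[0,1]$ close enough to $f^*$ in $L^1(\mu)$ that $\E|Y-\varphi(X)|\le R^*+\delta$. Since $\mu$ has no atoms, the pool points are almost surely distinct, and we can choose $\rho>0$ with
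\[
4\rho\,\mathrm{Lip}(\varphi)\le\delta,\qquad\Prob(\|X_1-X_2\|\le5\rho)\le\delta .
\]
Choose $M$ balls of radius $\rho$ whose union has mass at least $1-\delta$.

The $T$ rounds depend only on the labelled pool and the draws, so we regard them as defined whether or not there is time to run them. They make at most $\sum_tKm/b_t\le2Km/b_T\le n/2$ requests. They are therefore completed unless the number $F$ of forced steps exceeds $n/2$, which has probability at most $2s_n/n\to0$.

Call the points requested in the last line of the algorithm \emph{surplus}. They are among the $n$ pool points closest to $X_1$. Almost surely $\mu(B(X_1,\rho))>0$, and $n/m\to0$, so they all lie in $B(X_1,\rho)$ with probability tending to one. Ignoring these two exceptional events changes \eqref{eq:pool} by $o(1)$.

The \emph{members} of a cell $U$ frozen in round $t$ are the points of $P_t\cap U$. Each pool point is a member of at most one frozen cell. Call $U$ \emph{large} if its diameter exceeds $4\rho$. Call it \emph{spoiled} if it contains a forced query or a draw from an earlier round. No draw from another cell of round $t$, or from a later round, lies in $U$.

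Let $X_j\notin B(X_1,5\rho)$ be a secured member of a frozen cell $U$ which is neither large nor spoiled. Then $U$ contains no surplus point, so its only labelled points are its own draws. Some ball about $X_j$ lies in $U$ and contains a draw, so $\ell_{S_n}(X_j,Y_j)=0$. It remains to bound the expected number of all other pool points.

\emph{Points never frozen.} By Lemmas \ref{lem:partition}(iii) and \ref{lem:unanimity},
\[
\E|P_{t+1}|-b_1\le(1-2^{-K-1})(\E|P_t|-b_1).
\]
Hence $\E|P_{T+1}|\le\epsilon m+b_1$.

\emph{Members of spoiled cells.} The cells of one round are disjoint, so a labelled point spoils at most one of them. At most $2Km/b_{t-1}$ draws precede round $t\ge2$. The number of members of spoiled cells is therefore at most
\[
\sum_{t\ge2}\frac{2Km}{b_{t-1}}\,\kappa b_t+F\sum_t\kappa b_t\le\epsilon m+2\kappa b_1F,
\]
and $\E F=s_n$.

\emph{Members of large cells.} Apply Lemma \ref{lem:partition}(iv) to each of the $M$ balls in each round. The expected number is at most $\delta m+2Mb_1$.

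\emph{Points of $B(X_1,5\rho)$.} Their expected number is at most $\delta m+1$.

\emph{Unsecured members.} Apply Lemma \ref{lem:unanimity} conditionally on the labelled pool and the earlier rounds. The expected number is at most $4\epsilon m+\E\sum_{U\text{ frozen}}\nu(U)$. For any $c\in[0,1]$ we have $\nu(U)\le\sum|Y_j-c|$, where the sum is over the members of $U$. If $U$ is not large, taking $c$ to be a value of $\varphi$ on $U$ gives $\nu(U)\le\sum(|Y_j-\varphi(X_j)|+\delta)$. Together with the bound for large cells,
\[
\E\sum_{U\text{ frozen}}\nu(U)\le(R^*+3\delta)m+2Mb_1 .
\]

Add these five bounds and use \eqref{eq:slow} and $\epsilon_n\to0$. The left side of \eqref{eq:pool} is at most $R^*+5\delta$, and $\delta$ was arbitrary.
\end{proof}

\section{Appendix B: PROOFS FOR MINIMAX RATES}

\subsection{Shields}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Let $\sigma_i$ be the sign of $x_i-v_i$, chosen arbitrarily if this is zero. Let $c$ be $z+\omega ju\sigma$ with its coordinates clipped. In a clipped coordinate $\sigma_i(c_i-v_i)\ge0$, and in an unclipped one $\sigma_i(c_i-v_i)\ge(\omega-1)u$.

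If $i$ maximizes $|x_i-v_i|$, then $\sigma_i(x_i-z_i)\ge\|x-z\|_\infty-2\omega ju\ge\omega ju$. So $z_i+\omega ju\sigma_i$ lies between $z_i$ and $x_i$ and is not clipped. In particular $c$ is a site. The point $v'$ taken from its box satisfies
\[
\langle x-v,v'-v\rangle\ge(\omega-1-d)\,u\|x-v\|_\infty=u\|x-v\|_\infty,\qquad\|v'-v\|^2\le4d\omega^2j^2u^2 .
\]
Since $\|x-v\|_\infty>2d\omega^2j^2u$, we get
\[
\|x-v'\|^2-\|x-v\|^2=\|v'-v\|^2-2\langle x-v,v'-v\rangle<0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:success}]
Every site of round $k$ is at $\ell_\infty$ distance exactly $\omega ku$ from $z$, and $\omega>2$. So boxes of different rounds are disjoint and no box contains $z$. Each box has mass at least $1/(\lambda m)$.

Let $I_k$ indicate that no box of round $k$ is empty. Assigning a separate set of $\lfloor(m-1)/2^d\rfloor$ unconditioned pool indices to each box shows that $\E I_k\ge c$ for some $c=c(d,\lambda)>0$. Given the covariates, the rounds with $I_k=1$ succeed independently, each with probability at least $\pi=2^{-2^d}$.

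Multinomial counts are negatively associated. In particular, the expectation of a product of nonnegative decreasing functions of disjoint sets of counts is at most the product of the expectations \citep{joagdev1983}. The probability that the first $j$ rounds fail is therefore at most
\[
\E\prod_{k\le j}(1-\pi I_k)\le(1-\pi c)^j .\qedhere
\]
\end{proof}

\subsection{The upper bound in Theorem \ref{thm:rates}}

\begin{proof}
We show that if $n\le m/2$ and $n$ exceeds a constant, then Algorithm \ref{alg:shield} has
\begin{equation}\label{eq:goal}
\E\,\Ex(\hat f_{S_\tau})\lesssim\Delta_L^{1+\alpha}+s_n/m .
\end{equation}
By \eqref{eq:L}, $\Delta_L^{1+\alpha}\asymp n^{-a}+m^{-a_0}$. The upper bound then follows by running the algorithm with budget $\min(t,\lfloor m/2\rfloor)$ for the minimizing $t$. If this budget is bounded, the claim is trivial.

\medskip\noindent\emph{Step 1: the parameters.} By the maximality of $L$ and $n\le m$, we have $n<C_12^{(L+1)(d+2)}$, and so $L\asymp\log n$. Also
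\begin{equation}\label{eq:decay}
\Delta_l^{1+\alpha}\le4^{L-l}\Delta_L^{1+\alpha},\qquad e^{-c_1J_l}\le2^{-(d+5)(L-l+1)} .
\end{equation}
In particular $4^{-L}\le\Delta_L^{1+\alpha}$. With $h=2^{-L}$, \eqref{eq:L} gives $u_l^d\le4\lambda C_1^{-1}J_l\,2^{-2\beta(L-l)}h^d$. So for $C_1$ large,
\begin{equation}\label{eq:radius}
(\omega J_l+1)u_l\le h\qquad(0\le l\le L).
\end{equation}
Thus each core lies inside its cube. Since $m^{-1/d}\le u_0$, all boxes of every shield in Phases 2 and 3 are within $\ell_\infty$ distance $h$ of its center.

We regard the test of every dyadic cube of level at most $L$ as defined, whether or not it is run. A core holds at least $2n_l$ points in expectation, so it is short with probability at most $e^{-n_l/4}$. Call the test of $Q$ \emph{accurate} if the core is not short and $|\bar Y_Q-f(x)|\le(\lambda+1)\Delta_l$ for all $x\in Q$. By Hoeffding's inequality and the H\"older condition,
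\begin{equation}\label{eq:accurate}
\Prob(\text{the test of $Q$ is not accurate})\le e^{-n_l/4}+2e^{-2J_l}\le3e^{-c_1J_l}.
\end{equation}

\medskip\noindent\emph{Step 2: the algorithm finishes within its budget.} For large $L$ we have $n_l\ge C_0L/2$ for all $l$, as one sees by treating $l\le L/2$ and $l>L/2$ separately. Since $C_0\ge8(d+5)$, some core is short with probability at most $2^{Ld+1}e^{-C_0L/8}\lesssim4^{-L}$.

Condition on covariates for which no core is short. The tests within one level are then independent. Let $\Delta(Q)=\inf_Q|f-\frac12|$. If $\Delta(Q)\ge2\Gamma\Delta_l$, then $f-\frac12$ has constant sign on $Q$, and the test is indecisive with probability at most $\exp(-\Delta(Q)^2/(2\Delta_l^2))$. By Regularity Condition \ref{cond}, at most $\lambda^2(i+\lambda)^\alpha2^{l(d-\alpha\beta)}$ cubes of level $l$ have $\Delta(Q)\le i\Delta_l$. Summing over integers $i$, the number $I_l$ of indecisive tests of level $l$ has conditional mean at most $C2^{l(d-\alpha\beta)}$. In this step, $C$, $C'$ and $C''$ denote constants which do not depend on $C_1$.

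A sum $I$ of independent indicators satisfies $\E e^I\le e^{2\E I}$, and so $\Prob(I>2\E I+C_0L)\le e^{-C_0L}$. Apply this to each $I_l$, and to the number $F$ of the first $n$ steps which would be forced. Outside an event of probability $\lesssim4^{-L}$,
\[
I_l\le2C\,2^{l(d-\alpha\beta)}+C_0L\quad\text{for all }l,\qquad F\le2s_n+C_0L .
\]
At most $2^dI_{l-1}$ cubes of level $l\ge1$ are tested. Each tested cube causes at most $n_l+2^dJ_l\le(1+2^d)n_l$ requests. Using $\alpha\beta<d$, Phases 1 and 2 then make at most
\[
C'\sum_{l\le L}(L-l+1)\,2^{2\beta l}\big(2^{l(d-\alpha\beta)}+L\big)\le C''2^{L(2\beta+d-\alpha\beta)}\le n/2
\]
requests, provided $C_1\ge2C''$. The forced steps and Phase 3 use at most $F(1+2^dJ_0)=o(n)$ steps, because $s_n=o(n/\log n)$. So the algorithm is cut off with probability $\lesssim\Delta_L^{1+\alpha}$. From now on we only count errors made when it finishes.

\medskip\noindent\emph{Step 3: what an error implies.} Fix $x\in[0,1]^d$, and let $\Delta=\Delta(x)=|f(x)-\frac12|$ and $y^*=f^*(x)$. Let $k=k(x)$ be the smallest integer $l\ge0$ with $(\Gamma+\lambda+1)2^{-l\beta}<\Delta/2$, or $\infty$ if there is none. By the margin condition, the points with $k>L$ contribute $\lesssim\Delta_L^{1+\alpha}$ to the excess risk. So assume $k\le L$. Then $\Delta\asymp\Delta_k$. Put
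\[
r=(\Delta/(2\lambda))^{1/\beta},\qquad N(x)=\{x'\in[0,1]^d:\|x'-x\|_\infty\le r\}.
\]
We have $r\asymp2^{-k}$ and $r\ge4h$. On $N(x)$ the Bayes label is $y^*$, and $\Delta/2\le|f-\frac12|\le3\Delta/2$.

Let $\mathcal Q_x$ be the set of dyadic cubes of level at most $k$ which meet $N(x)$. It contains a bounded number of cubes of each level. Let $G_x$ be the event that all their tests are accurate. By \eqref{eq:accurate}, $\Prob(G_x^c)\lesssim e^{-c_1J_k}$. On $G_x$:
\begin{itemize}
\item Every cube of level $k$ in $\mathcal Q_x$ is decisive.
\item Every decisive cube of $\mathcal Q_x$ has verdict $y^*$. Its level $l$ satisfies $(\Gamma-\lambda-1)\Delta_l\le3\Delta/2$, and hence $\sqrt d\,2^{-l}\le r/2$.
\end{itemize}
So $g=y^*$ on $N(x)$, and every tested cube meeting $N(x)$ belongs to $\mathcal Q_x$. The leaf containing $x$ is decisive, so it holds a labelled point within distance $r/2$ of $x$.

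A \emph{group} consists of a shield's requested points together with the test points or the forced query for which it was run. Every labelled point is in some group. Suppose $G_x$ holds and a nearest labelled point $v$ to $x$ has a label other than $y^*$. Take a group containing $v$, whose shield has center $z$, scale $u$ and length $J$. By \eqref{eq:radius}, $z$ and all the boxes lie within $\ell_\infty$ distance $r/2+2h\le r$ of $x$. They are thus in $N(x)$, and the target is $y^*$.

If this shield ended by succeeding in round $j$, then $v$ is not a point of that round. Hence $\|v-z\|_\infty\le(\omega(j-1)+1)u$, and Lemma \ref{lem:hide} forces $\|x-z\|_\infty\le C_*j^2u$. Whether or not it succeeded, the following event $B_x(z,u,J)$ occurs:
\begin{quote}
The center $z$ and all boxes of rounds $1,\dots,J$ lie in $N(x)$, and with target $y^*$ every round $j\le J$ with $C_*j^2u<\|x-z\|_\infty$ fails.
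\end{quote}
This event depends only on the labelled pool. By Lemma \ref{lem:success},
\begin{equation}\label{eq:bad}
\Prob(B_x(z,u,J))\lesssim e^{-c_1J}+\phi_u(x-z),\qquad\phi_u(w)=\exp\Big(-c_1\sqrt{\|w\|_\infty/(C_*u)}\Big).
\end{equation}
Note that $\int_{\R^d}\phi_u\lesssim u^d$.

\medskip\noindent\emph{Step 4: summing the errors.} Let $W_x$ count the pool points $X_i$ for which $B_x(X_i,m^{-1/d},J_0)$ occurs. Applying \eqref{eq:bad} conditionally on $X_i$ gives $\E W_x\lesssim me^{-c_1J_0}+1$. At least $m/2$ points are always unlabelled. So given the labelled pool, step $i$ is forced and selects one of these $W_x$ points with probability at most $2p_iW_x/m$. The probability that this ever happens is
\[
\lesssim s_ne^{-c_1J_0}+s_n/m\lesssim\Delta_L^{1+\alpha}+s_n/m,
\]
by $s_n\le n$ and Step 1. Writing $l(Q)$ for the level of $Q$, the probability that the algorithm finishes and errs at $x$ is therefore
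\[
\lesssim e^{-c_1J_{k(x)}}+\sum_{Q\in\mathcal Q_x}\phi_{u_{l(Q)}}(x-z_Q)+\Delta_L^{1+\alpha}+\frac{s_n}m .
\]

Multiply by $2\Delta(x)$ and integrate over $\{k(x)\le L\}$. By the margin condition and \eqref{eq:decay}, the first term gives
\[
\lesssim\sum_{k\le L}\Delta_k^{1+\alpha}e^{-c_1J_k}\lesssim\Delta_L^{1+\alpha}.
\]
For the second, if $Q\in\mathcal Q_x$ has level $l$, then $\Delta(x)\lesssim\Delta_l$ and $\Delta(Q)\lesssim\Delta_l$. By the count in Step 2, there are $\lesssim2^{l(d-\alpha\beta)}$ cubes of level $l$ with the latter property. So this term gives
\[
\lesssim\sum_{l\le L}2^{l(d-\alpha\beta)}\Delta_lu_l^d\lesssim\frac1m\sum_{l\le L}(L-l+1)\,2^{l(d+\beta-\alpha\beta)}\lesssim\frac{2^{L(d+\beta-\alpha\beta)}}m\lesssim\Delta_L^{1+\alpha},
\]
where the last step uses \eqref{eq:L}. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition \ref{prop:price}]
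Let $V_j$ be the Voronoi cell of $X_j$ in the whole pool, and put
\[
w_j=\frac14\int_{V_j}|2f-1|\,d\mu,\qquad\bar w=\sum_{j\le m}w_j=\frac14\int|2f-1|\,d\mu,\qquad D=\sum_{j\text{ labelled}}w_j .
\]
If $X_j$ is labelled, then $\hat f_{S_\tau}=Y_j$ almost everywhere on $V_j$. Whether $X_j$ is ever labelled is determined by the covariates, the other labels and the randomness of the protocol. So this event is independent of $Y_j$ given the covariates. For each $x$, the conditional probability that $Y_j\ne f^*(x)$ is at least $1/4$. Hence $\E\,\Ex(\hat f_{S_\tau})\ge\E D$.

For (i), $w_j=\mu(V_j)/8$. Choose $r$ so that a ball of radius $2r$ has volume $n/(2m^2)$. For large $m$ we have $r\le1/2$. In expectation, at most $n/2$ pool points have another pool point within distance $2r$. Every other point has $V_j\supset B(X_j,r)$, and so $\mu(V_j)\ge4^{-d}n/(2m^2)$. In expectation at least $n/2$ of these are labelled, which gives (i).

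For (ii), condition on the history before step $i$, and suppose $\tau\ge i$. A forced step adds in expectation at least $1/m$ times the total weight of the unlabelled points. This total is always at least $\bar w-D\ge0$. Therefore
\[
\E D\ge\sum_{i\le t}\frac{p_i}m\,\E\big[\one_{\tau\ge t}(\bar w-D)\big]\ge\frac{s_t}m\big(\bar w\,\Prob(\tau\ge t)-\E D\big).
\]
Rearrange, using $s_t\le m$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:rates}]
We start with an Assouad construction of the kind used by \citet{audibert2007} and \citet{minsker2012}. Fix $t\le n$. Let $1/h$ be the smallest positive integer with
\[
h^{\alpha\beta}\le1/4,\qquad\min\{t,\,2mh^{\alpha\beta}\}\le h^{\alpha\beta-d-2\beta}.
\]
Then $h^{\beta(1+\alpha)}\asymp t^{-a}+m^{-a_0}$. Let $\xi=h\lceil h^{\alpha\beta-1}\rceil$, so that $h^{\alpha\beta}\le\xi\le2h^{\alpha\beta}\le1/2$. Tile $W=[0,\xi]\times[0,1]^{d-1}$ by $M=\xi h^{-d}$ cubes $Q_i$ of side $h$. Take $\mu$ uniform, and for $\sigma\in\{-1,1\}^M$ put
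\[
f_\sigma(x)=\begin{cases}\frac12+\frac14\sigma_i\,\mathrm{dist}(x,\partial Q_i)^\beta&x\in Q_i,\\[2pt] \frac12+\frac14(x_1-\xi)^\beta&x\notin W.\end{cases}
\]
These functions take values in $[1/4,3/4]$ and have H\"older constant at most $1/2$. With $v=(4u)^{1/\beta}$, and using $\min(1,z)\le z^{\alpha\beta}$,
\[
\mu(|f_\sigma-\tfrac12|\le u)\le\xi\min(1,2dv/h)+\min(1,v)\le(4d+1)(4u)^\alpha .
\]
So all these distributions are in $\mathcal P$. Moreover $\int|2f_\sigma-1|\,d\mu\gtrsim1$, and $e_0=\int_W|2f_\sigma-1|\,d\mu\asymp h^{\beta(1+\alpha)}$. Neither integral depends on $\sigma$.

Let $\sigma$ be uniform. Consider any algorithm which stops within $t$ steps, followed by any classifier. If $N_i$ labels are revealed in $Q_i$, then $\sum_i\E N_i\le\min(t,m\xi)\le Mh^{-2\beta}$. Flipping $\sigma_i$ changes the law of a label in $Q_i$ by at most $\frac43h^{2\beta}$ in Kullback--Leibler divergence, and changes no other label. By the chain rule, the divergence between the two laws of the whole transcript is at most $4/3$ on average over $i$ and $\sigma$. By Pinsker's and Jensen's inequalities, their average total variation distance is at most $\sqrt{2/3}$. The Bayes label in the interior of $Q_i$ flips with $\sigma_i$. So the part of the excess risk incurred on $W$ has expectation at least
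\[
\tfrac12\big(1-\sqrt{2/3}\big)e_0\ge e_0/12 .
\]
Taking $t=n$ proves the bound $n^{-a}+m^{-a_0}$ for all classifiers.

Now take any base algorithm followed by $1$-NN, and any $t\le n$. Use the family built for this $t$, with $\sigma$ uniform. The excess risk on $W$ never exceeds $e_0$. If $\Prob(\tau\ge t)\le1/24$, comparison with the algorithm cut off at step $t$ gives expected excess risk at least $e_0/24\gtrsim t^{-a}$. Otherwise Proposition \ref{prop:price}(ii) gives expected excess risk $\gtrsim s_t/m$. Hence the worst case is
\begin{equation}\label{eq:either}
\gtrsim\min\{t^{-a},\,s_t/m\}\qquad\text{for every }t\le n.
\end{equation}
If $s_n/m\le n^{-a}$, the minimum in the theorem is at most $2n^{-a}$, and we are already done. Otherwise let $t$ be the first index with $s_t/m>t^{-a}$. Then $t\ge2$, and the minimum in the theorem is at most $2(t-1)^{-a}\lesssim t^{-a}$. Applying \eqref{eq:either} at this $t$ completes the proof.
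\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:schedule}]
Let $\gamma^*=\beta/(2\beta+d-\alpha\beta)$, so that $a/(a+1-\gamma^*)=a_0$. If $\gamma\ge\gamma^*$, take $t=\min(n,\lceil m^{a_0/a}\rceil)$ in Theorem \ref{thm:rates}. Then $t^{-a}\le n^{-a}+m^{-a_0}$ and $s_t/m\lesssim t^{1-\gamma^*}/m\lesssim m^{-a_0}$.

If $\gamma<\gamma^*$, take $n=m$. Since $s_t\asymp t^{1-\gamma}$, every $t$ satisfies $t^{-a}+s_t/m\gtrsim m^{-a/(a+1-\gamma)}$. This exponent is smaller than $a_0$, while $n^{-a}+m^{-a_0}\asymp m^{-a_0}$.
\end{proof}

\end{document}
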